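# What Is the Buffer State Worth in PHY Configuration? Sharp Bounds for Queue-Blind Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a finite buffer chooses a rate–reliability operating point for each packet. Shifrin et al. modeled this choice as a semi-Markov decision process (SMDP) whose state is the buffer occupancy, the channel state and the packet size. We ask how much long-run throughput is owed to the first coordinate. Arrivals are Poisson, transmissions are not interrupted, and the channel and packet size form a finite Markov chain that moves once per transmission.

For any buffer size, load and transmission-time laws with finite means, observing the buffer multiplies the throughput by at most $1+1/e$, relative to the best randomized policy that sees only the history of channel states and sizes. Relative to randomized policies that see only the current channel state and size, the factor is at most $3/2$. For the latter policies it falls to $1+1/e$ when these states are i.i.d., and to an explicit constant $\Gamma\approx1.2328$ when transmission times are also exponential. Without randomization or memory the factor is $2$. As a bound over all parameters, each constant is best possible, already with two operating points.

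## I. Introduction

A physical layer usually offers slow, reliable operating points and fast, unreliable ones. Slow transmissions let the buffer overflow, while fast ones waste packets and leave the transmitter idle. Shifrin, Menasché, Cohen, Gurewitz and Goeckel [1] study this tension through an SMDP. For two operating points with exponential transmission times, they obtain a threshold rule on the buffer occupancy.

Such a rule requires the physical layer to track the queue. It is therefore natural to ask what is lost if the occupancy is deleted from the state. In the experiments of [1] the throughput varies only between 7.4 and 7.6, but the authors remark that the range can be arbitrarily large in general. We show that, relative to the best policy that ignores the queue, the gain is bounded by a universal constant. We determine that constant for several kinds of transmitter.

### A. Main contribution

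**Covering formulation:** We express the number of departures that leave a nonempty buffer as the optimum of a covering problem. This allows a queue-blind policy to be compared with the optimal one without solving the SMDP.

**Sharp constants:** Call the pair (channel state, packet size) the *environment*. The table gives the supremum, over all parameters including the buffer size, of the optimal long-run throughput divided by that of the best queue-blind policy.

| Queue-blind policy | Environment | Transmission times | Supremum |
|---|---|---|---|
| randomized, with memory | Markov or i.i.d. | general | $1+1/e$ |
| randomized, current state only | Markov | general | $3/2$ |
| randomized, current state only | i.i.d. | general | $1+1/e$ |
| randomized, current state only | i.i.d. | exponential | $\Gamma\approx1.2328$ |
| deterministic, current state only | Markov or i.i.d. | general | $2$ |

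In particular, on a constant channel with exponential times, the best threshold policy beats the best biased coin by at most about 23.3%, and can come arbitrarily close to that.

**Channels with memory:** The constant $3/2$ rests on an inequality for Markov chains. A rule that imitates a stopping time from the current state alone stops with at least half the original probability. We also give a spectral bound, which covers the Gilbert–Elliott channel.

### B. Related work

The closest results concern static pricing. Besbes, Elmachtoub and Sun [2] proved that a static price earns $15/19$ of the optimal revenue in an Erlang loss system. Elmachtoub and Shi [3] extended this to several classes and general service times. Bergquist and Elmachtoub [4] gave guarantees for M/M/$C$ queues. We borrow from these papers the idea of matching the average control of the optimal policy. Their proofs use birth–death or product-form stationary laws, which are not available here: our control changes the service-time law, and a single transmission can fill the buffer.

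On the service side, Wierman, Andrew and Tang [5] showed that a gated static speed is within a factor 2 of the optimal energy–delay cost. Elmachtoub, Kanoria and Tan [6] compare static and threshold choices of service depth numerically. We know of no earlier constant-factor bound for the model of [1]. The bound 2 is elementary, and the other constants are the substance of this paper.

Theorem 1 applies the independent-resampling argument behind the correlation gap [7], [8] and the adaptivity gap [9]. The new step is the reduction of the buffer to a covering problem. The spectral half of Lemma 2 is the usual expander-walk estimate [10], [11]. Its other half resembles the proof of the prophet inequality in [12], but we have not seen it stated. Lemma 3 is classical [13], and Lemma 4 uses a known moment inequality for log-concave sequences [14]. We prove all the lemmas for completeness.

## II. System model and metrics

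**1) Arrival process.** Packets arrive as a Poisson process of rate $\lambda$. We choose the time unit so that $\lambda=1$. The system holds $B\ge2$ packets, including the one in transmission, and arrivals to a full system are rejected. Put $N=B-1$.

**2) Channel states and packet sizes.** Before the $j$th transmission the transmitter sees the environment $\xi_j$. The sequence $(\xi_j)$ is an irreducible finite Markov chain that evolves independently of arrivals and decisions. Its transition matrix is $P$ and its stationary law is $\nu$. A packet size that cannot be sampled is absorbed into the transmission time.

Let $\eta\in[0,1]$ be the norm of $P$ on the mean-zero functions in $L^2(\nu)$. An i.i.d. environment has $\eta=0$. A two-state chain with switching probabilities $p_1,p_2$ has $\eta=|1-p_1-p_2|$.

**3) Operating points.** There are finitely many. Using point $u$ in environment $x$ earns an expected reward $r(x,u)\ge0$, such as a success probability. It takes an independent time $\tau_{x,u}\ge0$ with finite positive mean. Transmissions are not interrupted, and the transmitter idles only when the system is empty.

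**4) Performance criterion.** The first transmission starts at time 0 with one packet present. Let $u_j$ be the $j$th choice, let $R_m=\sum_{j\le m}r(\xi_j,u_j)$, and let $\sigma_m$ be the starting time of transmission $m+1$. The throughput of a policy is
$$\Theta=\limsup_{m\to\infty}\frac{\mathbb E R_m}{\mathbb E\sigma_m}.$$
This is the long-run criterion used in the throughput experiments of [1]. We make no claim about a fixed discount factor.

**5) Information.** A policy is *queue-blind* if its choices depend only on the environment so far, its earlier choices and its own randomization. It sees no occupancies, arrivals or durations. We compare four optimal values, $\Theta^*\ge\Theta_H\ge\Theta_M\ge\Theta_D$.

| Value | Optimum over |
|---|---|
| $\Theta^*$ | all non-anticipating policies |
| $\Theta_H$ | all queue-blind policies |
| $\Theta_M$ | policies that draw $u_j$ afresh from a fixed law $\kappa(\cdot\mid\xi_j)$ |
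| $\Theta_D$ | policies $u_j=f(\xi_j)$ |

## III. Covering-based formulation

### A. The embedded process

Let $L_j$ be the number of packets waiting when transmission $j$ starts. Let $A_j$ be the number of arrivals during it, admitted or not, and let $Q_j$ be the number of packets it leaves behind. Then
$$Q_j=\min(L_j+A_j,N),\qquad L_{j+1}=(Q_j-1)^+ .$$
Given the past and $u_j$, the variable $A_j$ is Poisson with random mean $\tau_{\xi_j,u_j}$. We call this the *arrival law* of $(\xi_j,u_j)$.

An idle period has mean 1, so
$$\mathbb E\sigma_m=\mathbb E Z_m,\qquad Z_m=\sum_{j\le m}\big(A_j+\mathbf 1\{Q_j=0\}\big).$$
Summing $L_{j+1}\le L_j+A_j-1+\mathbf 1\{Q_j=0\}$ from $L_1=0$ gives $Z_m\ge m$.

Every arrival law gives positive probability to 0. Hence the chain $(L_j,\xi_j)$ has a single recurrent class under every stationary policy. A finite unichain SMDP with positive mean sojourn times has a stationary deterministic policy that is optimal among all non-anticipating policies, with a value independent of the initial state [15, Sec. 11.4]. Fix such a policy $\pi^*$.

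For any stationary policy, write $\bar r=\mathbb E r(\xi_j,u_j)$, $\rho=\mathbb EA_j$ and $z=\mathbb P(Q_j=0)$ in steady state. Then
$$\Theta=\frac{\bar r}{\rho+z},\qquad 1-z=\mathbb E\min(A_j,N-L_j),\qquad \rho+z\ge\max(1,\rho).\tag{1}$$
The middle identity follows from $\mathbb EL_{j+1}=\mathbb EL_j$, and it implies the last inequality.

The *matched policy* is defined by $\kappa(u\mid x)=\mathbb P(u_j=u\mid\xi_j=x)$, computed in the steady state of $\pi^*$. It has the same $\bar r$, the same $\rho$ and the same marginal law of $A_j$ as $\pi^*$. If $\hat z$ is its probability of leaving the buffer empty, then
$$\Theta^*\le\frac{\rho+\hat z}{\rho+z}\,\Theta_M.\tag{2}$$

### B. Covering

Given numbers $A_1,A_2,\dots$, call sets $C_1,C_2,\dots$ *admissible* if
$$C_j\subseteq\{j,\dots,j+N-1\}\quad\text{and}\quad|C_j|\le A_j .$$
The sets $C_j^*=\{j+L_j,\dots,j+Q_j-1\}$ are admissible. Under first-come first-served order, $i\in C_j^*$ means that the packet sent after departure $i$ arrived during transmission $j$.

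**Lemma 1.**

1. *The sets $C_j^*$ are disjoint. For $i\ge1+L_1$, we have $Q_i>0$ if and only if $i\in\bigcup_jC_j^*$.*
2. *If $L_1=0$ and $(C_j)$ is admissible, then $|\{i\le m:Q_i>0\}|\ge|\{1,\dots,m\}\cap\bigcup_jC_j|$.*
3. *If $L_1=0$, then $Z_m$ is nondecreasing in each $A_j$.*

The proof is in Appendix A.

## IV. Value of the buffer state

Each theorem includes a sharpness claim. We prove the upper bounds here and the sharpness claims in Section V.

### A. Queue-blind policies with memory

**Theorem 1.** *In the model of Section II,*
$$\Theta^*\le\big(1+(1-1/N)^N\big)\Theta_H\le(1+1/e)\,\Theta_H.$$
*The constant $1+1/e$ cannot be lowered, even with a constant environment and two operating points.*

*Proof of the upper bound.* Put $\delta=(1-1/N)^N$. Run $\pi^*$ from $L_1=0$, and let $\xi$ be the whole environment path.

Given $\xi$, draw triples $(\hat u_j,\hat A_j,\hat C_j)$ independently over $j$, each from the conditional law of $(u_j,A_j,C_j^*)$ given $\xi$. This law depends only on $\xi_1,\dots,\xi_j$. Under it, $\hat A_j$ given $\hat u_j$ has the arrival law of $(\xi_j,\hat u_j)$. So $(\hat u_j,\hat A_j)$ describes a run of a queue-blind policy, and $(\hat C_j)$ is admissible for that run. The two policies have the same $\mathbb ER_m$ and the same $\mathbb EA_j$.

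Fix $i$ and put $y_j=\mathbb P(i\in C_j^*\mid\xi)$. At most $N$ of these numbers are nonzero. By Lemma 1(1), their sum is $y=\mathbb P(Q_i>0\mid\xi)\le1$. The arithmetic–geometric mean inequality and concavity in $y$ give
$$\mathbb P\Big(i\in\bigcup_j\hat C_j\Bigm|\xi\Big)=1-\prod_j(1-y_j)\ge1-(1-y/N)^N\ge(1-\delta)y\ge y-\delta .$$
Summing over $i\le m$ and applying Lemma 1(2), we get
$$\mathbb E\hat Z_m\le\mathbb EZ_m+\delta m\le(1+\delta)\,\mathbb EZ_m .\qquad\blacksquare$$

### B. Policies that see only the current environment

**Theorem 2.** *In the model of Section II,*
$$\Theta^*\le\big(1+\min\{1/2,\;e^{\eta-1}\}\big)\Theta_M .$$
*The constant $3/2$ cannot be lowered over all Markov environments. The constant $1+1/e$ cannot be lowered for $\eta=0$. Both claims hold with two operating points and deterministic transmission times.*

The coverage events used above are no longer independent once we condition on $\xi_j$ alone. The next lemma replaces independence.

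**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be a stationary Markov chain with respect to a filtration $(\mathcal F_j)$, with transition matrix $P$. Let $E_j\in\mathcal F_j$ be disjoint events, and put $y_j(x)=\mathbb P(E_j\mid\xi_j=x)$. Then*
$$1-\mathbb E\prod_{j=1}^n\big(1-y_j(\xi_j)\big)\ \ge\ \big(1-\min\{1/2,e^{\eta-1}\}\big)\,\mathbb P\Big(\bigcup_jE_j\Big).$$

The proof is in Appendix B.

*Proof of the upper bound in Theorem 2.* Put $c=\min\{1/2,e^{\eta-1}\}$ and run $\pi^*$ in steady state. Given $\xi$, draw $(\hat u_j,\hat A_j,\hat C_j)$ independently over $j$, now from the conditional law of $(u_j,A_j,C_j^*)$ given $\xi_j$ only. This describes a run of the matched policy, which we start from $\hat L_1=0$.

Fix $i\ge N$. By Lemma 1(1), the events $E_j=\{i\in C_j^*\}$, for $i-N<j\le i$, are disjoint, and their union has probability $1-z$. Apply Lemma 2 with $\mathcal F_j$ the history of $\pi^*$ through transmission $j$. It gives
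$$\mathbb P\Big(i\in\bigcup_j\hat C_j\Big)\ge(1-c)(1-z).$$
Averaging over $i$ and using Lemma 1(2) yields $1-\hat z\ge(1-c)(1-z)$, so $\hat z\le z+c$. Since $\rho+z\ge1$, the claim follows from (2). $\blacksquare$

### C. Exponentially distributed transmission times

Define
$$\Gamma=\sup_{\theta>0}\Gamma_\theta,\qquad \Gamma_\theta=1+\frac{1-e^{-\theta}}{1+e^{\theta}\big(e^{\theta/(e^\theta-1)}-1\big)} .$$

**Theorem 3.** *If the environment is i.i.d. and every $\tau_{x,u}$ is exponential, then $\Theta^*\le\Gamma\,\Theta_M$. The constant cannot be lowered, even with a constant environment and two operating points.*

We need two lemmas, both proved in Appendix C.

**Lemma 3.** *Let the $A_j$ be i.i.d. copies of $A$, with mean $\rho\in(0,\infty)$ and $\mathbb P(A=0)>0$. Let $X,X_1,X_2,\dots$ be i.i.d. with $\mathbb P(X=k)=\mathbb P(A>k)/\rho$ for $k\ge0$. Then the stationary probability of $Q_j=0$ is the reciprocal of*
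$$\sum_{l\ge0}\rho^l\,\mathbb P(X_1+\dots+X_l<N).$$

**Lemma 4.** *For $\theta>0$, let*
$$w_\theta(\rho)=\sum_{l\ge0}\rho^l\,\mathbb P(\mathrm{Poisson}(\theta)\ge l)=\frac{\rho e^{\theta(\rho-1)}-1}{\rho-1},$$
*extended by continuity at $\rho=1$. Then $1/w_\theta$ is convex on $[0,\infty)$.*

Put $\rho_\theta=1/(1-e^{-\theta})$. Substitution shows that
$$\Gamma_\theta=1+\frac1{\rho_\theta\,w_\theta(\rho_\theta)}.\tag{3}$$

*Proof of the upper bound in Theorem 3.* Under the matched policy the $A_j$ are i.i.d., and their law is a mixture of geometric laws. With $X$ as in Lemma 3, $\mathbb P(X\ge k)$ is therefore a positive combination of geometric sequences, and so it is log-convex in $k$.

Define $\theta>0$ by $\mathbb P(X\ge N)=e^{-\theta}$. Log-convexity gives $\mathbb P(X\ge k)\le e^{-\theta k/N}$ for $0\le k\le N$. Thus $\min(X,N)$ is stochastically smaller than $\lfloor NY\rfloor$, where $Y$ is exponential with rate $\theta$. For independent copies $Y_i$ of $Y$,
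$$\mathbb P(X_1+\dots+X_l<N)\ge\mathbb P(Y_1+\dots+Y_l<1)=\mathbb P(\mathrm{Poisson}(\theta)\ge l).$$
Lemma 3 now gives $\hat z\le1/w_\theta(\rho)$.

For $\pi^*$, equation (1) gives
$$1-z\le\mathbb E\min(A,N)=\rho\,\mathbb P(X<N)=\rho(1-e^{-\theta}).$$
Hence $\rho+z\ge\max(\rho,\,1+\rho e^{-\theta})$. By (2), it suffices to show that
$$\rho+\frac1{w_\theta(\rho)}\le\Gamma_\theta\max(\rho,\,1+\rho e^{-\theta}).$$
For $\rho\ge\rho_\theta$ this follows from (3), because $\rho\,w_\theta(\rho)$ is increasing. On $[0,\rho_\theta]$, consider
$$\rho+1/w_\theta(\rho)-\Gamma_\theta(1+\rho e^{-\theta}).$$
This function is convex by Lemma 4. It is negative at $0$, and it vanishes at $\rho_\theta$ because $1+\rho_\theta e^{-\theta}=\rho_\theta$. So it is nonpositive on the whole interval. $\blacksquare$

### D. Deterministic policies

**Theorem 4.** *In the model of Section II, $\Theta^*\le2\,\Theta_D$. The constant cannot be lowered, even with a constant environment and two exponential operating points.*

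*Proof of the upper bound.* By (1), $\Theta^*\le2\bar r/(1+\rho)$. Choose a random map $f$ by drawing each $f(x)$ from the matched law $\kappa(\cdot\mid x)$. The quantities $\bar r_f$ and $\rho_f$ of the policy $f$ average to $\bar r$ and $\rho$. Hence some $f$ satisfies $\bar r_f/(1+\rho_f)\ge\bar r/(1+\rho)$. By (1), its throughput is at least $\bar r_f/(1+\rho_f)$. $\blacksquare$

## V. Extremal links and numerical values

All the examples have a slow point $a$ and a fast point $b$, with $a$ the more reliable for large $N$. Scaling all rewards changes no ratio, so the rewards can be read as success probabilities.

### A. A family with a constant environment

Fix $\alpha,\beta>0$ and a random packet size $Y\ge0$ with finite positive mean. The transmitter does not see $Y$. Let
$$\tau_a=NY,\qquad\tau_b=N^{-2}Y,\qquad r_a=\alpha\,\mathbb EY,\qquad r_b=\beta/N .$$
Put $\rho_Y=\mathbb EY/\mathbb E\min(Y,1)$, and let $A^a$ have the arrival law of $a$. Then $A^a/N\to Y$ in $L^1$ as $N\to\infty$.

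Consider the threshold policy that uses $a$ exactly when $L_j=0$, and let $x$ be its stationary probability of doing so. Since $Q_j=0$ forces $L_j=0$, we have $z\le x$. By (1),
$$1-z=x\,\mathbb E\min(A^a,N)+O(N^{-2}).$$
Thus $x=O(1/N)$, so $z\to0$ and $Nx\to1/\mathbb E\min(Y,1)$. It follows that $\rho\to\rho_Y$ and $N\bar r\to\alpha\rho_Y+\beta$. Therefore
$$\liminf_{N\to\infty}N\Theta^*\ge\alpha+\beta/\rho_Y.\tag{4}$$

**Sharpness in Theorem 4.** Take $Y$ exponential with rate $\theta$, and $\alpha=\beta=1$. By (1), each fixed point has throughput at most $1/N$. The right side of (4) is $2-e^{-\theta}$. Let $\theta\to\infty$.

**Sharpness in Theorem 1.** Let $Y=1$ with probability $p$ and $Y=0$ otherwise, so that $\rho_Y=1$. Put
$$c=-\ln(1-p),\qquad\alpha=1-\frac{c}{pe},\qquad\beta=\frac2e,$$
with $p$ small enough that $\alpha>0$.

Take any queue-blind policy and condition on its choices. Let $K$ be the number of uses of $a$ among the first $m$ transmissions. Let $k_i$ be the number among transmissions $i-N+1,\dots,i$, so that $\sum_{i\le m}k_i\le NK$.

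By Lemma 1(3), setting $A_j=0$ whenever $u_j=b$ can only lower $Z_m$. After this change, $Q_i=0$ whenever those $k_i$ transmissions all have $Y=0$. That event has probability $e^{-ck_i}\ge(2-ck_i)/e$. Hence
$$\mathbb EZ_m\ge Np\,\mathbb EK+\frac{2m-cN\,\mathbb EK}{e}=\alpha Np\,\mathbb EK+\beta m\ge N\,\mathbb ER_m .$$
So $\Theta_H\le1/N$. The right side of (4) is $1+(2-c/p)/e$, which tends to $1+1/e$ as $p\to0$.

**Sharpness in Theorem 3, and in Theorem 2 for $\eta=0$.** Let $Y$ be exponential with rate $\theta$, or let $Y\equiv1$. Let $V,V_1,V_2,\dots$ be i.i.d. with density $\mathbb P(Y>t)/\mathbb EY$, and put
$$w(\rho)=\sum_{l\ge0}\rho^l\,\mathbb P(V_1+\dots+V_l<1).$$
In the first case $w=w_\theta$ and $\rho_Y=\rho_\theta$. In the second, $w(\rho)=e^\rho$ and $\rho_Y=1$. In both cases $T(\rho)=\rho+1/w(\rho)$ is convex.

Choose $\alpha,\beta$ so that $\alpha\rho+\beta$ is the tangent to $T$ at $\rho_Y$. We have $\alpha>0$ because $T(\rho_Y)>1=T(0)$. We have $\alpha<1$ and $\beta>0$ because $1/w$ is positive with negative derivative. The right side of (4) equals $T(\rho_Y)/\rho_Y$, which is $\Gamma_\theta$ in the first case and $1+1/e$ in the second. It remains to prove that $\limsup N\Theta_M\le1$.

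Take any sequence of policies that use $a$ with probability $x_N$, and put $\rho_N=Nx_N\mathbb EY$. Along a subsequence, $\rho_N\to\rho\in[0,\infty]$. By Lemma 1(3),
$$N\Theta\le\frac{\alpha\rho_N+\beta}{\rho_N+z_N},$$
where $z_N$ is the stationary probability of $Q_j=0$ when uses of $b$ bring no arrivals. If $\rho=\infty$, the right side tends to $\alpha<1$.

Suppose $\rho<\infty$. Lemma 3 gives $z_N$, with $\mathbb P(X<k)=\mathbb E\min(A^a,k)/\mathbb EA^a$. (If $x_N=0$, the formula correctly gives $z_N=1$.) Thus $X/N$ converges in law to $V$. Choose $s$ with $(\rho+1)\mathbb Ee^{-sV}<1/2$. For large $N$, Markov's inequality gives
$$\rho_N^l\,\mathbb P(X_1+\dots+X_l<N)\le e^s\big(\rho_N\,\mathbb Ee^{-sX/N}\big)^l\le e^s2^{-l}.$$
By dominated convergence, $z_N\to1/w(\rho)$. So $\limsup N\Theta\le(\alpha\rho+\beta)/T(\rho)\le1$. $\blacksquare$

### B. A channel with fades of fixed length

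We now prove that $3/2$ is sharp in Theorem 2. Put $\varepsilon=N^{-1/2}$. The environment has a good state $0$ and bad states $1,\dots,N$. It moves from $0$ to $1$ with probability $\varepsilon$, and otherwise stays at $0$. From $1$ it runs deterministically through $2,\dots,N$ and back to $0$.

In every state $\tau_a=N$, $\tau_b=N^{-2}$ and $r_b=1/N$. The reward of $a$ is $1$ in the good state and $(1+\varepsilon)/N$ in the bad states.

A *cycle* consists of $D$ good transmissions followed by $N$ bad ones, where $D\ge1$ is geometric with mean $1/\varepsilon$. The per-cycle bounds below are i.i.d., so the renewal–reward theorem turns them into throughput bounds.

*Lower bound on $\Theta^*$.* Use $a$ for the first transmission of each cycle and $b$ otherwise. A cycle then earns at least $2$. If its first transmission brings $A$ arrivals, at most $D+(N-A)^+$ of its departures leave the buffer empty. Since $\mathbb E(N-A)^+\le\sqrt N$, the cycle contributes at most $N+2\sqrt N+1$ to $Z$ on average. Hence $\liminf N\Theta^*\ge2$.

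*Upper bound on $\Theta_M$.* Suppose $a$ is used with probability $s$ in state $0$. The number $K$ of such uses in a cycle has mean $t=s/\varepsilon$, and
$$\mathbb P(K=0)=\mathbb E(1-s)^D=\frac{1-s}{1+t-s}\ge\frac1{1+t}-\varepsilon .$$
Set $A_j=0$ except at these uses, which lowers $Z_m$ by Lemma 1(3). Every cycle now ends with an empty buffer, and a cycle with $K=0$ has $Q_j=0$ throughout. The mean contribution of a cycle to $Z$ is thus at least
$$N\Big(t+\frac1{1+t}-\varepsilon\Big)\ge N\Big(\frac34-\varepsilon\Big)(1+t),$$
where we used $(1+t)/4+1/(1+t)\ge1$. The mean reward of a cycle is at most $t+1+2\varepsilon$. Hence $\limsup N\Theta_M\le4/3$, and $\liminf\Theta^*/\Theta_M\ge3/2$. $\blacksquare$

### C. Numerical values

Evaluating $\Gamma_\theta$ gives the following values, and numerical maximization gives $\Gamma\approx1.2328$. Theorem 3 depends only on the formula for $\Gamma$.

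| $\theta$ | 1 | 1.5 | 1.8 | 1.92 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\Gamma_\theta$ | 1.2009 | 1.2276 | 1.2325 | 1.2328 | 1.2327 | 1.2150 |

In the extremal links, one transmission can fill the buffer. In an i.i.d. environment, some feature of this kind is necessary for a large gain.

**Proposition 1.** *Suppose the environment is i.i.d. and $v=\max_{x,u}\lambda\,\mathbb E\tau_{x,u}^2/(2\,\mathbb E\tau_{x,u})$ is finite. Then $\Theta^*\le(1+v/N)\,\Theta_M$.*

*Proof.* For the matched policy, the variable $X$ of Lemma 3 has mean $\mathbb E[A(A-1)]/(2\rho)\le v$. The sum
$$n=\sum_{l\ge0}\mathbb P(X_1+\dots+X_l<N)$$
is the mean number of steps needed to reach $N$. Wald's identity gives $n\ge N/v$.

If $\rho\ge1$, Lemma 3 gives $\hat z\le1/n$. If $\rho<1$, the law with tail $\mathbb P(A>k)/\rho$ has mean 1, gives positive probability to 0, dominates $A$ stochastically and has the same $X$. Lemmas 1(3) and 3 then give $\rho+\hat z\le1+1/n$. In both cases (1) and (2) finish the proof. $\blacksquare$

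The experiment of [1] with $B=50$ has $\lambda=13$ and transmission rates $10$ and $13$. For each of its three service-time laws, $v\le1.3$. The optimal policy therefore beats the best coin there by less than 2.7%.

## VI. Conclusion

For long-run throughput in the model of [1], the buffer state is worth at most a factor $1+1/e$ to a transmitter that can randomize and remember the environment. It is worth at most $3/2$ to one that can randomize but not remember, and at most $2$ to one that can do neither. With an i.i.d. environment and exponential times, randomization alone brings the factor down to $\Gamma$. Each constant is approached with two operating points as the buffer and the rate ratio grow.

The example for $3/2$ uses a growing number of channel states. For the two-state Gilbert–Elliott channel, Theorem 2 gives an upper bound, but we have not determined the exact constant. The sharp constants for a fixed buffer size, and those for the discounted criterion, also remain open.

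## Appendix

### A. Proof of Lemma 1

*Part 1.* Put $e_j=j+L_j$, so that $e_{j+1}=j+\max(Q_j,1)\ge e_j$. The integer intervals $[e_j,e_{j+1})$ partition $[1+L_1,\infty)$. If $Q_j>0$, the $j$th interval is $C_j^*$. If $Q_j=0$, then $L_j=0$, the set $C_j^*$ is empty, and the interval is $\{j\}$. This proves the claim.

*Part 2.* Let $b_j=|\{i\le j:Q_i>0\}|$ and $t_j=b_{j-1}+Q_j$, with $b_0=t_0=0$. The queue recursion becomes
$$t_j=\min(t_{j-1}+A_j,\ b_{j-1}+N),\qquad b_j=\min(b_{j-1}+1,\ t_j).$$
Let $t'_j=|C_1\cup\dots\cup C_j|$ and $b'_j=|\{1,\dots,j\}\cap\bigcup_lC_l|$. Only $C_1,\dots,C_j$ can contain elements at most $j$, and these sets contain no element above $j+N-1$. Therefore
$$t'_j\le\min(t'_{j-1}+A_j,\ b'_{j-1}+N),\qquad b'_j\le\min(b'_{j-1}+1,\ t'_j).$$
By induction, $t'_j\le t_j$ and $b'_j\le b_j$.

*Part 3.* Lower one $A_j$, with $j\le m$, by one. Deleting at most one element of $C_j^*$ leaves an admissible family. By Parts 1 and 2, $b_m$ falls by at most one. So $Z_m=\sum_{j\le m}A_j+m-b_m$ does not increase. $\blacksquare$

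### B. Proof of Lemma 2

Put $\Pi_j=\prod_{l>j}(1-y_l(\xi_l))$, $p=1-\mathbb E\Pi_0$ and $q=\mathbb P(\bigcup_jE_j)$.

*The bound $1/2$.* Telescoping gives $1-\Pi_0=\sum_jy_j(\xi_j)\Pi_j$. By the Markov property, $\mathbb E[\Pi_j\mid\mathcal F_j]$ is a function of $\xi_j$. Hence
$$\mathbb E[y_j(\xi_j)\Pi_j]=\mathbb E[\mathbf 1_{E_j}\Pi_j]\ge\mathbb E[\mathbf 1_{E_j}\Pi_0].$$
Summing over the disjoint events,
$$p\ge\mathbb E[\mathbf 1_{\cup_jE_j}\Pi_0]\ge q-\mathbb E(1-\Pi_0)=q-p .$$
So $p\ge q/2$.

*The spectral bound.* Work in $L^2(\nu)$. Let $D_j$ be multiplication by $\sqrt{1-y_j}$, and put $q_j=\mathbb P(E_j)$. Then $\|D_j\|\le1$ and $\|D_j\mathbf 1\|=\sqrt{1-q_j}\le e^{-q_j/2}$. Also,
$$\mathbb E\Pi_0=\big\langle D_1\mathbf 1,\ (D_1PD_2)\cdots(D_{n-1}PD_n)\,D_n\mathbf 1\big\rangle .$$
Let $J$ be the orthogonal projection onto the constants. Since $P$ preserves both the constants and the mean-zero functions, we can write $P=(1-\eta)J+\eta G$ with $\|G\|\le1$. Thus
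$$\|D_jPD_{j+1}\|\le(1-\eta)\sqrt{(1-q_j)(1-q_{j+1})}+\eta\le e^{-(1-\eta)(q_j+q_{j+1})/2}.$$
Multiplying these bounds gives $\mathbb E\Pi_0\le e^{-(1-\eta)q}$. By concavity in $q\in[0,1]$, we conclude that $p\ge(1-e^{\eta-1})q$. $\blacksquare$

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* In steady state, let $f_n=\mathbb P(L=n)$, $z=\mathbb P(Q=0)$ and $a_k=\mathbb P(A>k)$. For $0\le n<N$,
$$\mathbb P(Q\le n)=\mathbb P(L+A\le n)=\mathbb P(L\le n)-\sum_{k=0}^na_kf_{n-k}.$$
The left side is $z$ for $n=0$, and is $\mathbb P(L\le n-1)$ for $n\ge1$. Hence
$$f_n=z\,\mathbf 1\{n=0\}+\sum_{k=0}^na_kf_{n-k},\qquad0\le n<N .$$
Because $a_0<1$, this renewal equation has the unique solution $f_n=z\sum_{l\ge0}(a^{*l})_n$. Summing over $n<N$ and using $\sum_{n<N}f_n=1$ gives the result. $\blacksquare$

*Proof of Lemma 4.* The tail sums of a positive log-concave sequence $(p_l)$ are log-concave. Indeed, $\sum_{k\ge0}p_{l+k}/p_l$ is nonincreasing in $l$, and hence so is the ratio of consecutive tail sums.

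Fix $\rho>0$, and let $I$ have law proportional to $\rho^l\,\mathbb P(\mathrm{Poisson}(\theta)\ge l)$. This law is log-concave, so $s_l=\mathbb P(I\ge l)$ is log-concave with $s_0=1$. Consequently $s_{i+j}\le s_is_j$. Summing over $i,j\ge1$ gives
$$\mathbb E[I(I-1)]\le2(\mathbb EI)^2 .$$
Now $\mathbb EI=\rho w_\theta'/w_\theta$ and $\mathbb E[I(I-1)]=\rho^2w_\theta''/w_\theta$. Therefore $w_\theta w_\theta''\le2(w_\theta')^2$, which is equivalent to $(1/w_\theta)''\ge0$. $\blacksquare$
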